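# DECISION MAKING WITH UNKNOWN TRANSITIONS AND UNKNOWN CHANNEL: MINIMAX REGRET FOR LAZY AND REVERSIBLE CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decisions about the current state of a stationary Markov chain with at most $r$ states, observed through a memoryless channel with a fixed finite alphabet. Both the transition matrix and the channel are unknown. We assume no mixing, and no separation or linear independence of the observation distributions.

Suppose that every state is retained with probability at least $p$, where $1/2<p<1$, and that the mean output of the current state is to be estimated from $n$ observations under squared error. We prove that the minimax regret against the optimal filter is $(r^2/n)^{2-1/p}$, up to logarithmic factors. For reversible chains whose eigenvalues have modulus at least $a\in(0,1)$, and $r=n^{o(1)}$, it is $n^{-(4/\pi)\arctan a+o(1)}$. For finitely many actions, with losses linear in the observation distribution, the worst-case exponents are halved. The lower bounds require at least four letters and $C\log^2 n\le r\le\sqrt n$, and they hold even if the channel is known.

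## INTRODUCTION AND SUMMARY

This paper concerns the cost of not knowing a hidden Markov system when decisions must be made about its current state.

Raviv [1], extending the empirical Bayes method of Robbins [2], showed that this cost tends to zero for a regular chain if the channel is known and its observation distributions are linearly independent. Linear independence supplies a reciprocal basis, which turns an observation into an unbiased estimate of any function of the state. Later work on universal filtering [3, 4] also uses a known invertible channel.

When the channel is unknown, an ergodic chain with a nonsingular transition matrix can still be identified if the observation distributions are linearly independent [5], or merely distinct [6]. Parameter estimates give consistent filters under rank and positivity conditions [7]. These results give no bound that is uniform over channels. On the other hand, Han, Jiang and Wu [8] showed that the next *observation* can be predicted with Kullback–Leibler risk $O(r^2\log n/n)$ without any such conditions. Prediction does not settle the decision problem, since two systems with the same output law can call for different decisions.

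We show that a condition on the dynamics alone gives a polynomial rate, uniformly over all channels on a given alphabet, and we find the exact exponent. For each of three classes of chains, the eigenvalues are confined to a set $K$ in the unit disc. The exponent is the probability that planar Brownian motion, started at the origin, reaches the unit circle before it reaches $K$. For lazy chains we also determine the dependence on the number of states. For reversible chains we do not.

In Sec. I the decision problems and the three classes are defined. In Sec. II we forecast a block of future observations and extrapolate the forecasts back to the present. This takes the place of the reciprocal basis. In Sec. III we obtain adaptive procedures and prove that their exponents cannot be improved. Remarks and an example show why the hypotheses are needed.

The forecasting step adapts the method of [8]. Extrapolation of autocovariances to lag zero is a familiar practical way to remove white noise; see, for example, [9]. The use of bounded analytic functions to obtain matching minimax bounds, including the exponential function used below for a tangent disc, follows work on population recovery and related problems with independent data [10, 11].

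## I. FORMULATION OF THE PROBLEM

### A. NOTATION AND TERMINOLOGY

Fix an alphabet $X\subset[0,1]$ of $\ell$ letters, normalized to contain $0$ and $1$. A *system* $S$ consists of a transition matrix $P=(p_{ij})$ on at most $r$ states, a stationary distribution $\pi$, and distributions $F_i$ on $X$, which form the *channel*.

The states $\lambda_1,\lambda_2,\dots$ form a Markov chain started from $\pi$. Given the states, the observations $x_1,x_2,\dots$ are independent, and $x_n$ has law $F_{\lambda_n}$. We write $\underline x_n=(x_1,\dots,x_n)$. For a function $f$ on $X$, let $\bar f(i)=\sum_x f(x)F_i(x)$. The mean of $F_i$ is denoted by $\theta(i)$.

A decision rule $t$ assigns an action to each value of $\underline x_n$. We consider two kinds of problem.

* In the *estimation problem* the action is a number $u\in[0,1]$, and the loss is $(u-\theta(\lambda_n))^2$.
* In a *finite problem* there is a finite action set $A$ and a known function $f_u:X\to[0,1]$ for each $u\in A$. The loss is $\bar f_u(\lambda_n)$.

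If $f_u(x)=(u-x)^2$, then $\bar f_u(i)$ differs from $(u-\theta(i))^2$ by a term that does not depend on $u$. Thus finite problems include squared error with finitely many guesses, the loss used in the example of [1]. We call the case $A=\{1/2,1\}$ of this loss the *two-action problem*.

### B. THE CASE WHERE THE SYSTEM IS KNOWN

Put
$$\psi_n=E[\theta(\lambda_n)\mid\underline x_n],\qquad \phi_n(f)=E[\bar f(\lambda_n)\mid \underline x_n].$$
If $S$ is known, the optimal estimate is $\psi_n$, and the optimal action in a finite problem minimizes $\phi_n(f_u)$.

The *regret* $D_n(t,S)$ is the expected loss of $t$ minus that of the optimal rule. In the two kinds of problem it equals, respectively,
$$E(t-\psi_n)^2\qquad\text{and}\qquad E\big[\phi_n(f_t)-\min_u\phi_n(f_u)\big].\tag{1}$$
In the two-action problem, action $1$ is optimal exactly when $\psi_n\ge 3/4$. The wrong action costs an additional $|\psi_n-3/4|$.

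### C. THE CASE WHERE THE SYSTEM IS UNKNOWN

We are told only $r$ and that $S$ belongs to one of the classes below. Here $1/2<p<1$ and $0<a<1$, and *reversible* means $\pi_ip_{ij}=\pi_jp_{ji}$. The channel is unrestricted.

| Class | Condition | Set $K$ | Exponent $\alpha$ |
|---|---|---|---|
| $\mathcal C_1(p)$ | lazy: $p_{ii}\ge p$ for all $i$ | closed disc with center $p$ and radius $1-p$ | $2-1/p$ |
| $\mathcal C_2(a)$ | reversible, eigenvalues in $K$ | $[a,1]$ | $\frac4\pi\arctan\sqrt a$ |
| $\mathcal C_3(a)$ | reversible, eigenvalues in $K$ | $[-1,-a]\cup[a,1]$ | $\frac4\pi\arctan a$ |

In each case $0<\alpha<1$. The *minimax regret* is $\inf_t\sup_S D_n(t,S)$, where $S$ ranges over the class. Positive constants $c,C,\tau_0$ depend only on the class and on $\ell$, and may change from line to line.

**Lemma 1.1:** For every system in the class and every polynomial $h$, the norm of $h(P)$ on $L^2(\pi)$ is at most $\max_K|h|$.

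**Proof:** In the reversible cases this is the spectral theorem. In $\mathcal C_1(p)$, write $P=pI+(1-p)P'$. The matrix $P'$ is stochastic and preserves $\pi$, so it is a contraction on $L^2(\pi)$. Von Neumann's inequality [12] states that a polynomial in a Hilbert space contraction has norm at most its maximum modulus on the unit disc. Apply it to $h(p+(1-p)z)$. Q.E.D.

## II. THE ESTIMATION PROBLEM

### A. DERIVATION OF ESTIMATES

For $k\ge1$ we have
$$E[f(x_{n+k})\mid\underline x_n]=E[(P^k\bar f)(\lambda_n)\mid\underline x_n].\tag{2}$$
The left side involves only observations. The quantity we need is the right side at $k=0$. We therefore approximate the identity by a polynomial in $P$ with no constant term.

For $\mathcal C_1(p)$ and $\mathcal C_2(a)$, respectively, define
$$\Phi(z)=1-\frac{1-p}{p}\,\frac{1+z}{1-z},\qquad
\Phi(z)=\frac2\pi\arccos\Big(\frac{1-a}{1+a}\,\frac{1+z}{1-z}\Big).\tag{3}$$
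In both cases $\Phi(0)=\alpha$, and $\operatorname{Re}\Phi=1$ on the unit circle except at $z=1$.

For $y>0$ and $z\neq1$ we have the elementary equivalence
$$\operatorname{Re}\frac{1+z}{1-z}\ge y\iff\Big|z-\frac y{1+y}\Big|\le\frac1{1+y}.\tag{4}$$
Hence the first function in (3) has $\operatorname{Re}\Phi\le0$ on $K\setminus\{1\}$, with equality on the boundary. It also has $\operatorname{Re}\Phi\le 1$ in the unit disc.

In the second function we take the principal branch. This branch maps $\{\operatorname{Re}w>0\}\setminus[1,\infty)$ onto the strip of real parts between $0$ and $\pi/2$. Thus $\Phi$ is analytic in the disc slit along $[a,1)$, with $0<\operatorname{Re}\Phi<1$. Its boundary values on the two sides of the slit are purely imaginary and opposite.

It follows that $\alpha$ is the harmonic measure of the unit circle, seen from $0$, in the disc with $K$ removed. For $\mathcal C_3(a)$ this follows from the case $\mathcal C_2(a^2)$ by the map $z\mapsto z^2$.

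**Lemma 2.1:** For each class and each $\tau\ge\tau_0$ there is a real polynomial $q(z)=\sum_{k=1}^Mq_kz^k$ such that
$$M\le C\tau^2,\qquad \max_K|1-q|\le Ce^{-\alpha\tau},\qquad\sum_k|q_k|\le C\tau e^{(1-\alpha)\tau}.\tag{5}$$

**Proof:** For $\mathcal C_1$ put $U=e^{\tau(\Phi-\alpha)}$. For $\mathcal C_2$ put $U=\cosh(\tau\Phi)/\cosh(\tau\alpha)$. Since $\cosh$ is even, the latter function extends continuously, and hence analytically, across the slit.

In both cases $U$ is analytic in the open unit disc and has real Taylor coefficients. Moreover,
$$U(0)=1,\qquad |U|\le2e^{(1-\alpha)\tau}\ \text{ in the disc},\qquad |U|\le2e^{-\alpha\tau}\ \text{ on }K\setminus\{1\}.$$

Let $\rho=1-1/\tau$. Let $U',K',\alpha'$ be obtained by replacing the parameter $p$ or $a$ by $\rho p$ or $\rho a$. Then $\rho K\subset K'$ and $\alpha'=\alpha+O(1/\tau)$. Therefore $|U'(\rho z)|\le Ce^{-\alpha\tau}$ on $K$. By Cauchy's estimate, the $k$-th Taylor coefficient of $U'(\rho z)$ has modulus at most $Ce^{(1-\alpha)\tau}\rho^k$.

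Let $1-q$ be the Taylor polynomial of $U'(\rho z)$ of degree $M=\lceil2\tau^2\rceil$. On the closed disc the omitted terms total at most $C\tau e^{(1-\alpha)\tau}e^{-2\tau}\le Ce^{-\alpha\tau}$. This gives (5).

For $\mathcal C_3(a)$ use $q(z^2)$, where $q$ is the polynomial for $\mathcal C_2(a^2)$. Q.E.D.

We next construct a forecast of $(x_{n+1},\dots,x_{n+M})$. Put $N=n+M$. Round a probability vector $v$ with $k$ entries to
$$v'_j=\frac{\lceil Nkv_j\rceil}{\sum_i\lceil Nkv_i\rceil}\ \ge\ \frac{v_j}{1+1/N}.$$
There are at most $(Nk+1)^k$ rounded vectors. Consider all $r$-state models with rounded transition rows, rounded observation distributions, and a deterministic initial state. Let $Q$ be the uniform mixture of their output laws on $X^N$.

Given the initial state, the probability of a path of states and observations is a product of fewer than $2N$ entries. Rounding reduces it by a factor of at most $e^2$. A system with fewer than $r$ states can be padded with unused states. Hence, for every system and every initial state $i$,
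$$\Pr(\underline x_N\mid\lambda_1=i)\le e^HQ(\underline x_N),\tag{6}$$
where
$$H=2+\log r+r^2\log(Nr+1)+r\ell\log(N\ell+1).$$

For $1\le j\le n$, let $\hat G_j$ be the conditional law under $Q$ of coordinates $j+1,\dots,j+M$, given that the first $j$ coordinates equal $(x_{n-j+1},\dots,x_n)$. Put $\hat G=n^{-1}\sum_j\hat G_j$. Our estimate of $\phi_n(f)$ is
$$\hat\phi_n(f)=\sum_{y\in X^M}\hat G(y)\sum_{k=1}^Mq_kf(y_k).\tag{7}$$

### B. CONVERGENCE OF ESTIMATES

Let $G$ be the true law of $(x_{n+1},\dots,x_{n+M})$ given $\underline x_n$. We write KL for Kullback–Leibler divergence and TV for total variation distance. Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Lemma 2.2:** For every system, $E\,\mathrm{TV}(G,\hat G)^2\le MH/(2n)$.

**Proof:** For $0\le j<N$, let $e_j\ge0$ be the expected divergence of the law of $x_{j+1}$ given $(\lambda_1,\underline x_j)$ from $Q(\cdot\mid\underline x_j)$. By the chain rule and (6), $\sum_je_j\le H$.

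Let $G_j$ be the true law of $(x_{n+1},\dots,x_{n+M})$ given $\lambda_{n-j+1}$ and $x_{n-j+1},\dots,x_n$. Stationarity and the chain rule give
$$E\,\mathrm{KL}(G_j\|\hat G_j)=e_j+\dots+e_{j+M-1}.$$
By the Markov property, $G_j$ is unchanged if we also condition on $x_1,\dots,x_{n-j}$. Hence $E[G_j\mid\underline x_n]=G$. Convexity of KL in each argument now gives
$$E\,\mathrm{KL}(G\|\hat G)\le\frac1n\sum_{j=1}^nE\,\mathrm{KL}(G_j\|\hat G_j)\le\frac{MH}n.$$
Apply Pinsker's inequality. Q.E.D.

**Theorem 2.3:** Let $n\ge3$ and $\varepsilon_n=r^2(\log n)^5/n$. For each class there are estimates such that, for every system in the class and every $f:X\to[0,1]$,
$$E\big(\hat\phi_n(f)-\phi_n(f)\big)^2\le C\varepsilon_n^{\alpha}.$$

**Proof:** Define $\tau$ by $e^{-2\tau}=\varepsilon_n$. If $\tau<\tau_0$, the estimate $0$ suffices. Otherwise use (7) with the polynomial of Lemma 2.1. In this case $\tau\le\log n$ and $H\le Cr^2\log n$.

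By (2), replacing $\hat G$ by $G$ in (7) gives $E[(q(P)\bar f)(\lambda_n)\mid\underline x_n]$. This replacement changes (7) by at most $\mathrm{TV}(G,\hat G)\sum_k|q_k|$. Conditional expectation is a contraction in $L^2$. So Lemmas 1.1, 2.1 and 2.2 give
$$\begin{aligned}
\|\hat\phi_n(f)-\phi_n(f)\|_2&\le\|(I-q(P))\bar f\|_{L^2(\pi)}+\sqrt{MH/n}\,\sum_k|q_k|\\
&\le Ce^{-\alpha\tau}\big(1+\tau^2e^\tau\sqrt{H/n}\big)\\
&\le Ce^{-\alpha\tau}.
\end{aligned}$$
Q.E.D.

## III. ADAPTIVE DECISION MAKING

### A. ADAPTIVE DECISION PROCEDURES

In the estimation problem, take $f(x)=x$ and let $t^*$ be $\hat\phi_n(f)$ clipped to $[0,1]$. In a finite problem, let $t^*$ minimize $\hat\phi_n(f_u)$.

**Theorem 3.1:** For each of the three classes, every $n\ge 3$, and every system in the class with at most $r$ states,
$$D_n(t^*,S)\le C\Big(\frac{r^2\log^5n}{n}\Big)^{\alpha}$$
in the estimation problem, and
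$$D_n(t^*,S)\le C|A|\Big(\frac{r^2\log^5n}{n}\Big)^{\alpha/2}$$
in every finite problem.

**Proof:** The first bound follows from (1) and Theorem 2.3. For the second, note that
$$\phi_n(f_{t^*})-\min_u\phi_n(f_u)\le\sum_u|\hat\phi_n(f_u)-\phi_n(f_u)|,$$
and take expectations. Q.E.D.

**Theorem 3.2:** Let $\ell\ge4$, $n\ge C$ and $C\log^2n\le r\le\sqrt n$. Put $\kappa=r^2$ for $\mathcal C_1$, and $\kappa=1$ for $\mathcal C_2$ and $\mathcal C_3$. Each class contains a finite family of systems, with at most $r$ states and one common channel, on which every rule $t$ satisfies
$$\max_SD_n(t,S)\ge c\,(\kappa/n)^{\alpha}(\log n)^{-11}$$
in the estimation problem, and
$$\max_SD_n(t,S)\ge c\,(\kappa/n)^{\alpha/2}(\log n)^{-7}$$
in the two-action problem.

Theorems 3.1 and 3.2 together give the rates stated in the abstract.

### B. PROOF OF THE LOWER BOUND

Compare a block of independent fair bits with a block that repeats a single fair bit. A block of length one does not reveal which kind it is. Yet the mean output is $1/2$ in the first kind and equals the bit in the second. We shall change the proportion of the two kinds while hardly changing it among blocks of any length $k\ge2$. The class restricts the available laws of the length, and this restriction produces the exponent $\alpha$.

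The *geometric law with parameter $z$* gives mass $(1-z)z^{k-1}$ to $k=1,2,\dots$.

**Lemma 3.3:** Let the class be $\mathcal C_1(p)$ or $\mathcal C_2(a)$, and let $\tau\ge\tau_0$. There are an integer $N_0\in[\tau^2,C\tau^2]$, laws $g_1,\dots,g_J$ on the positive integers with $J\le N_0$, and real numbers $\nu_j$ with $\sum_j|\nu_j|\le1/2$, such that
$$\Delta:=\sum_j\nu_j\ge\frac{c}{\tau}e^{-\alpha\tau},\qquad |d(k)|\le e^{-\tau}\quad(k\ge2),\tag{8}$$
where $d=\sum_j\nu_jg_j$. Each $g_j$ has mean at most $N_0$ and mass at most $e^{-2\tau}$ beyond $N_0$.

For $\mathcal C_1(p)$, $g_j$ is the $j$-fold convolution of the geometric law with parameter $p$. For $\mathcal C_2(a)$, $g_j$ is geometric with a parameter $z_j\in[a+1/\tau,\,1-1/\tau]$.

**Proof:** Put $\rho=1-1/\tau$ and $M_0=\lceil2\tau^2\rceil$.

*The class $\mathcal C_1(p)$.* The function
$$T_\infty(w)=\exp\Big(-\frac\tau p\,\frac{1+\rho w}{1-\rho w}\Big)$$
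is bounded by $1$ for $|w|<1/\rho$. Its $k$-th Taylor coefficient therefore has modulus at most $\rho^k$. Let $T$ be its Taylor polynomial of degree $J=M_0$. Then $|T-T_\infty|\le\tau e^{-2\tau}\le e^{-\tau}$ for $|w|\le1$.

The generating function of $g_j$ is $\omega(\zeta)^j$, where $\omega(\zeta)=(1-p)\zeta/(1-p\zeta)$. We have
$$\frac{1+\omega(\zeta)}{1-\omega(\zeta)}=p+(1-p)\frac{1+\zeta}{1-\zeta}.$$
So for $|\zeta|\le1$ the point $\omega(\zeta)$ lies in the disc (4) with $y=p$. That disc contains $0$, so it also contains $\rho\,\omega(\zeta)$. Consequently
$$|T(\omega(\zeta))|\le2e^{-\tau}\qquad(|\zeta|\le1).\tag{9}$$

Let $w_0=-(1-p)/p$, a point of $(-1,0)$. Since $(1+\rho w_0)/(1-\rho w_0)=2p-1+O(1/\tau)$, we have $T(w_0)\ge ce^{-\alpha\tau}$. Define real numbers $\nu'_j$ by the polynomial identity
$$\sum_{j=1}^J\nu_j'w^j=w\,\frac{T(w_0)-T(w)}{p\,(w-w_0)}.$$
The right side is bounded by $C$ on the unit circle. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|\nu'_j|\le C\sqrt J\le C\tau$.

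Now substitute $w=\omega(\zeta)$, for which $w/(p(w-w_0))=\zeta$. We obtain
$$\sum_k\zeta^k\sum_j\nu_j'g_j(k)=\zeta\,T(w_0)-\zeta\,T(\omega(\zeta)).$$
By (9), the coefficients with $k\ge2$ have modulus at most $2e^{-\tau}$. Setting $\zeta=1$ gives $\sum_j\nu'_j\ge ce^{-\alpha\tau}$, because $\alpha<1$. Dividing the $\nu'_j$ by $C\tau$ gives (8) and $\sum_j|\nu_j|\le 1/2$.

Fix $\zeta_0\in(1,1/p)$. The mass of $g_j$ beyond $N_0$ is at most $\omega(\zeta_0)^J\zeta_0^{-N_0}$, and its mean is at most $J/(1-p)$. A sufficiently large multiple of $J$ therefore serves as $N_0$.

*The class $\mathcal C_2(a)$.* Let $\Phi$ be the second function in (3), formed with the parameter $a'=(a+1/\tau)/\rho$. Put $B=e^{-\tau\Phi}$. On the slit disc $|B|\le1$, and $B$ has continuous boundary values except at $z=1$. On the unit circle $|B|=e^{-\tau}$. Also $B(0)\ge ce^{-\alpha\tau}$, since $a'=a+O(1/\tau)$.

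The upper and lower boundary values $B_+,B_-$ on the slit are complex conjugates. Hence
$$\xi(dz)=\frac{B_+(z)-B_-(z)}{2\pi i\,z}\,dz$$
is a real signed measure on $[a',1]$, of total variation at most $C$. The residue theorem on the slit disc gives, for $k\ge0$,
$$\int z^k\,\xi(dz)=B(0)\mathbf 1_{\{k=0\}}-\frac1{2\pi i}\oint_{|z|=1}z^{k-1}B(z)\,dz.$$
The point $z=1$ contributes nothing because $B$ is bounded. The last term has modulus at most $e^{-\tau}$.

Take the image of $\xi$ under $z\mapsto\rho z$. It is supported on $[a+1/\tau,\rho]$, and its $k$-th moment is $\rho^k$ times that of $\xi$. Apply Carathéodory's theorem separately to its positive and negative parts. This replaces it by a signed measure with atoms $\nu'_j$ at $J\le2(M_0+1)$ points $z_j$ of the same interval. The moments of orders $0,\dots,M_0$ are unchanged, and the total variation does not increase.

Let $c_k=\sum_j\nu'_jz_j^k$. For $k>M_0$ we have $|c_k|\le C\rho^{k}\le Ce^{-2\tau}$. Thus $c_0\ge ce^{-\alpha\tau}$, and $|c_k|\le e^{-\tau}$ for all $k\ge1$. Since $\sum_j\nu'_jg_j(k)=c_{k-1}-c_k$, division by a constant gives (8) and $\sum_j|\nu_j|\le 1/2$. Take $N_0=2(M_0+1)$. The bounds on means and tails follow from $z_j\le\rho$. Q.E.D.

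Add a type $j=0$, with $\nu_0=0$ and with $g_0$ geometric with parameter $z_0=1-1/N_0$. Put $\mu_j=|\nu_j|$ for $j\ge1$, and $\mu_0=1-\sum_{j\ge1}\mu_j\ge1/2$. Types with $\mu_j=0$ are never used.

For $s=\pm1$, an *$s$-block* is generated as follows.

1. Choose type $j$ with probability $\mu_j$.
2. Make the block *active* with probability $\frac12+\frac{s\nu_j}{4\mu_j}$.
3. If it is active, let its level $\theta$ be $0$ or $1$ with equal probabilities. Otherwise let $\theta=1/2$.
4. Choose a length from $g_j$, and emit that many independent bits of mean $\theta$.

Let $W_s$ be the law of the emitted word.

**Lemma 3.4:** The law of the length does not depend on $s$, and the first bit is fair. Moreover,
$$E[\theta\mid\text{the first bit is }1]=\frac34+\frac{s\Delta}8,\qquad\mathrm{KL}(W_s\|W_{-s})\le C\tau^4e^{-2\tau}.\tag{10}$$

**Proof:** The length has law $\bar g=\sum_j\mu_jg_j$. The block is active with probability $w=1/2+s\Delta/4$. Thus $E\theta=1/2$ and $E\theta^2=(1+w)/4$. The conditional mean is $E\theta^2/E\theta$, which gives the first formula.

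For a word $y$ of length $k$, put $V_0(y)=2^{-k}$. Put $V_1(y)=1/2$ if $y$ is constant, and $V_1(y)=0$ otherwise. Then
$$W_s(y)=\bar g(k)\,\frac{V_1(y)+V_0(y)}2+s\,d(k)\,\frac{V_1(y)-V_0(y)}4.$$
Since $|d|\le\bar g$, we have $W_{\pm1}\ge\bar g\,(V_1+V_0)/4$. Also $V_1=V_0$ on words of length one. Bounding KL by the chi-square divergence, we get
$$\mathrm{KL}(W_s\|W_{-s})\le\sum_y\frac{(W_s(y)-W_{-s}(y))^2}{W_{-s}(y)}\le2\sum_{k\ge2}\frac{d(k)^2}{\bar g(k)}.$$

For $k\le N_0$, type $0$ ensures that $\bar g(k)\ge1/(2eN_0)$. By (8), these terms total at most $CN_0^2e^{-2\tau}$. The remaining terms total at most $2\sum_{k>N_0}|d(k)|\le e^{-2\tau}$. Q.E.D.

**Proof of Theorem 3.2:** Let $\flat$ and $\sharp$ denote two letters of $X$ other than $0$ and $1$. Each system below has a single *home state*. It always emits $\flat$, and no other state does. A new *cycle* begins whenever the chain enters the home state from another state. We extend the stationary chain to all integer times.

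*Construction for $\mathcal C_1(p)$.* Let $m=2^b$, where $b$ is the largest integer with $6b\,2^b\le r/2$. Then $cr/\log n\le m\le r$. Define $\tau$ by
$$e^{2\tau}=\frac{n(\log n)^5}{m^2}.\tag{11}$$
For large $n$ we have $\tau_0\le\tau\le\log n$.

To each array $\sigma(u,v)\in\{\pm1\}$, indexed by $u,v\in\{0,1\}^b$, we associate a system $S_\sigma$. On leaving home it proceeds as follows.

1. It chooses $u$ uniformly and passes through $2b$ states that emit $u_1,\sharp,\dots,u_b,\sharp$. These states record $u$ and the position.
2. It chooses $v$ uniformly, sets $s=\sigma(u,v)$, and passes through $2b$ states that emit $v_1,\sharp,\dots,v_b,\sharp$. These states record $v$, $s$ and the position, but not $u$.
3. It emits an $s$-block and returns home. A block of type $j\ge1$ passes through $j$ states, which record the level and the number of stages remaining. A block of type $0$ uses one state for each level.

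We call the output of steps 1 and 2 the *header*. Every state is retained with probability $p$, except that states of type $0$ are retained with probability $z_0\ge p$. Each header letter is therefore repeated a geometric number of times, and the blocks have the required lengths.

The system belongs to $\mathcal C_1(p)$, and it has at most $1+6bm+3(J+1)\le r$ states. The channel does not depend on $\sigma$. Neither does the mean cycle length $\bar T$, and $\bar T\le C\log^2n$.

*The optimal decisions differ.* Let $E_{uv}$ be the event that $\underline x_n$ ends with $\flat$, then a complete header for $(u,v)$, then a single letter $1$. The header can be read from its runs, so these events are disjoint. On $E_{uv}$ the state at time $n-1$ is determined, and time $n$ is the first time of a block. By (10),
$$\psi_n=\frac34+\frac{\sigma(u,v)\Delta}8\qquad\text{on }E_{uv}.\tag{12}$$

A block begins at time $n$ with probability $1/\bar T$. Given this, its pair $(u,v)$ is uniform and its first bit is fair. Independently of these, its header has mean length $4b/(1-p)$, and so has length at most $n-2$ with probability at least $1/2$. Hence $\Pr_\sigma(E_{uv})$ does not depend on $\sigma$, and
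$$\Pr\nolimits_\sigma(E_{uv})\ge\frac{c}{m^2\log^2n}.\tag{13}$$

*The systems cannot be reliably distinguished.* Let $\sigma'$ differ from $\sigma$ only at $(u,v)$, and condition on $E_{uv}$. The starting time of the current cycle and its output up to time $n$ have the same law in the two systems. Given these, the preceding cycles, listed backward, are independent and have the ordinary cycle law. This is the regenerative property of the stationary chain.

The vector $\underline x_n$ is determined by the current cycle and the $n$ preceding cycles. The output laws of one cycle differ only in the block following the header $(u,v)$, and that header has probability $m^{-2}$. By (10) and (11), the divergence between the two conditional laws of $\underline x_n$ is at most
$$Cn\,m^{-2}\tau^4e^{-2\tau}\le C/\log n\le1/2.$$
Pinsker's inequality gives
$$\sum_{\underline x\in E_{uv}}\min\{\Pr\nolimits_\sigma(\underline x),\Pr\nolimits_{\sigma'}(\underline x)\}\ge\tfrac12\Pr\nolimits_\sigma(E_{uv}).\tag{14}$$

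*Averaging.* Fix a point of $E_{uv}$ and any action. By (12), the conditional regrets under $\sigma$ and $\sigma'$ sum to at least $\Delta^2/32$ in the estimation problem. They sum to $\Delta/8$ in the two-action problem.

Now average the regret over all arrays $\sigma$, pairing $\sigma$ with $\sigma'$ on each event $E_{uv}$, as in Assouad's method. Summing over the $m^2$ disjoint events and using (13) and (14), we find that the average regrets in the two problems are at least
$$c\,\Delta^2/\log^2n\qquad\text{and}\qquad c\,\Delta/\log^2n.\tag{15}$$
Finally, $\Delta\ge ce^{-\alpha\tau}/\log n$ and $e^{-2\tau}\ge cr^2/(n\log^7n)$. This proves the theorem for $\mathcal C_1(p)$.

*Construction for $\mathcal C_2(a)$.* Take $m=1$ in (11). We use two systems, one for each sign $s$, and no header. The home state is left with probability $\eta=1/(4\tau^2)$. On leaving it, the chain enters a state $(j,\theta)$, drawn as the type and level of an $s$-block. This state emits bits of mean $\theta$. It is retained with probability $z_j$; otherwise the chain returns home.

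Apart from loops, the transition graph is a tree, so the chain is reversible. Its transition matrix is similar to the symmetric matrix with entries $\sqrt{p_{ik}p_{ki}}$. Delete the off-diagonal entries in the row and column of the home state $h$. The change has operator norm
$$\Big(\sum_{i\ne h}p_{hi}p_{ih}\Big)^{1/2}\le\sqrt\eta=\frac1{2\tau},\tag{16}$$
so it moves each eigenvalue by at most $1/(2\tau)$. The remaining matrix is diagonal, with entries $1-\eta$ and $z_j$, all at least $a+1/\tau$. Thus both systems lie in $\mathcal C_2(a)$. In place of $E_{uv}$ use the event $(x_{n-1},x_n)=(\flat,1)$.

*Construction for $\mathcal C_3(a)$.* Keep $m$, $\tau$ and $\eta$ as in the last case. Use the blocks for $\mathcal C_2(a^2)$, which has the same exponent as $\mathcal C_3(a)$.

Replace each state $(j,\theta)$ by an *off* state, which emits $\sharp$, and an *on* state, which emits a bit of mean $\theta$. From off the chain moves to on with probability $z_j$, and otherwise goes home. From on it always moves to off.

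On leaving home, the chain enters the off state $(j,\theta)$ with probability equal to $\gamma/z_j$ times the probability of $(j,\theta)$ in an $s$-block. The normalizing constant $\gamma=(\sum_j\mu_j/z_j)^{-1}$ is at least $a^2$ and does not depend on $s$. With probability $\gamma$ the excursion reaches an on state. Given that it does, its level and bits are those of an $s$-block.

The graph is again a tree. After the deletion in (16), the eigenvalues are $1-\eta$ and $\pm\sqrt{z_j}$. Since $\sqrt{z_j}\ge a+1/(2\tau)$, both systems lie in $\mathcal C_3(a)$. Here use the event $(x_{n-2},x_{n-1},x_n)=(\flat,\sharp,1)$.

*Conclusion for the reversible classes.* In both constructions the channel does not depend on $s$, and the number of states is at most $1+6(J+1)\le r$. The mean cycle length $\bar T$ does not depend on $s$ and is at most $C\log^2n$. The chosen event has probability $1/(2\bar T)$ in the first construction and $\gamma/(2\bar T)$ in the second. On it, $\psi_n=3/4+s\Delta/8$. The divergence per cycle is at most $\mathrm{KL}(W_s\|W_{-s})$.

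Therefore (12)–(15) hold with $m=1$. Since $e^{-2\tau}=1/(n\log^5n)$, the theorem follows. Q.E.D.

### C. REMARKS

**1. The threshold $p>1/2$ is exact.** A two-state chain with all $p_{ij}=1/2$ that emits its state has the same output law as a one-state system that emits fair bits. Their optimal estimates are $x_n$ and $1/2$. For every $n$ and every rule, the two regrets sum to at least $1/8$.

**2. The number of states must grow in Theorem 3.2.** In each class all eigenvalues have modulus at least $a_0$, where $a_0=2p-1$ or $a_0=a$. The numbers $m_k=E[\theta(\lambda_{n+k})\mid\underline x_n]$ have the form $\beta P^k\theta$, with $\beta$ a probability vector.

Consider all sequences of this form with at most $r$ states and eigenvalue moduli at least $a_0$. Choose one, $m'_k$, whose terms $1\le k\le2r$ are closest in maximum norm to the coordinate means of $\hat G$, taking $M=2r$. Then $|m_k-m'_k|\le2\,\mathrm{TV}(G,\hat G)$ for these $k$.

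The difference $m_k-m_k'$ satisfies the recurrence given by the product of the two characteristic polynomials. It follows that
$$|m_0-m_0'|\le2(1+1/a_0)^{2r}\,\mathrm{TV}(G,\hat G).$$
By Lemma 2.2, the estimate $m'_0$ has regret at most $n^{-1+o(1)}$ when $r=o(\log n)$.

**3. Some restriction on the loss is necessary.** Let state $j\in\{0,\dots,k+1\}$ emit bits of mean $j/(k+1)$. At each step, redraw the state with probability $1-p$. Draw it with weights $2^{-k}\binom{k+1}{j}$ on the even states in one system, and with the same formula on the odd states in another.

The two laws of the mean agree in their first $k$ moments, because a finite difference of order $k+1$ annihilates polynomials of degree $k$. The output laws are therefore within $np^k$ in total variation. With $k$ a large multiple of $\log n$, no rule guesses the parity of the state with small regret in both systems, although the channel is known.

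**4. Limitations.** We have not determined the dependence on $r$ in the reversible classes when $r$ is a power of $n$. Nor have we determined the logarithmic factors. The mixture $Q$ has $n^{O(r^2)}$ components, so our procedure runs in polynomial time only for fixed $r$.

### D. EXAMPLE

In view of the identification theorems [5, 6], one might expect a well-conditioned transition matrix to be enough for a polynomial rate. The following example shows that it is not. In particular, reversibility cannot be dropped from $\mathcal C_3(a)$.

Let $\ell\geq3$, and let the states be pairs $(i,\beta)$, with $i$ an integer modulo $k$ and $\beta\in\{0,1\}$. At each step $i$ increases by one, and $\beta$ is flipped with probability $(1-a)/2$. The stationary distribution is uniform. The matrix $P$ is normal, and every eigenvalue has modulus $1$ or $a$.

When $i\ne0$ the system emits a fixed letter other than $0$ and $1$. When $i=0$, the system $S$ emits $\beta$, while the system $S'$ emits an independent fair bit.

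Successive bits of $S$ agree with probability $(1+a^k)/2$. Thus the two laws of $\underline x_n$ are within $na^k$ in total variation. The event $x_n\in\{0,1\}$ has probability $1/k$, and on it the optimal estimates are $x_n$ and $1/2$. Every rule therefore satisfies
$$D_n(t,S)+D_n(t,S')\ge\frac18\Big(\frac1k-na^k\Big).$$
With $k=\lceil2\log n/\log(1/a)\rceil$, this is at least $c/\log n$ for large $n$, although there are only $O(\log n)$ states.

As $k$ grows, the eigenvalues of modulus $a$ fill out a circle around the origin. Brownian motion from the origin cannot reach the unit circle without crossing it. The harmonic measure is then zero, in agreement with the absence of a polynomial rate.
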